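# Progressive Hedging Out of Sample: A Sharp Dimension-free Error Law for Convex Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The progressive hedging (PH) algorithm is usually run on sampled scenarios, and its classical theory describes convergence for the sampled problem. We determine its error on the true problem. For convex Lipschitz costs on a bounded set, any fixed penalty and $N\ge 800$ independent scenarios, the worst-case expected error of the averaged iterate after $k$ iterations, over all dimensions, is of order $\min\{1,\,1/k+k/N\}$. Thus PH is statistically optimal after about $\sqrt N$ iterations and can have constant error after about $N$. No solver avoids this deterioration. For each tolerance $\eta$ below a constant multiple of $N^{-1/2}$, we construct a program of dimension $O(N^3\log N)$ in which, with probability $0.99$, *every* $\eta$-optimal solution of the sampled problem has true error $\Omega(\min\{1,1/(N\eta)\})$. This order is tight. The upper bounds rest on an inequality that controls the influence of a scenario by its own multipliers. It also gives almost sure convergence of the averaged iterates to the solution set when the sample grows quadratically. That result needs only convexity, a bounded feasible set and a square-integrable optimal multiplier. Finally, we extend the Lipschitz upper bound to multi-stage programs with fixed stagewise feasible sets.

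## 1. Introduction

### 1.1 Problem setup

We consider the convex stochastic program

$$f^*=\min_{x\in X\subseteq\mathbb R^n} f(x),\qquad f(x)=\mathbb E[h(x,\tilde\omega)],\tag{1}$$

and its sample average approximation (SAA), built from independent scenarios $\omega^1,\dots,\omega^N$:

$$\min_{x\in X} f_N(x),\qquad f_N(x)=\frac1N\sum_{s=1}^N h(x,\omega^s).\tag{2}$$

A solver can measure the *in-sample error* $f_N(x)-\min_X f_N$. The decision maker pays the *out-of-sample error* $f(x)-f^*$. This paper determines the worst-case relation between the two, both for PH and for arbitrary solvers. In this introduction, Lipschitz constants and the diameter of $X$ are normalized to one.

### 1.2 Progressive hedging with sampled scenarios

The PH algorithm of Rockafellar and Wets [15] is an instance of Douglas–Rachford splitting [8]. On a fixed sample, its averaged iterates have in-sample error $O(1/k)$ [11]. Randomized versions also work with a fixed finite scenario set [2].

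Zhang, Zhang and Sen [20] proposed enlarging the sample during the run, with each new scenario starting from a zero multiplier. They replace the usual dual update by a conjugate subgradient step with a line search. They leave open whether sampling-based PH with the usual update converges for continuous distributions.

Corollary 1 answers this question for the averaged iterates, for every fixed penalty, with $2k^2$ scenarios at iteration $k$. It assumes a bounded feasible set and a square-integrable optimal multiplier, a condition like the one Bianchi [5] uses for the stochastic proximal point method. Relatively complete recourse is not required.

### 1.3 Bounded differences and stability

Our starting point is the idea in [20] of measuring how the PH iterates respond when one scenario is replaced. That analysis covers the iteration in which the scenario enters. Since the scenario is then reused, an out-of-sample guarantee needs a bound over the whole run.

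In learning theory such bounds are called algorithmic stability [6]. Gradient methods with step $\theta$ have stability $O(\theta k/N)$ on smooth convex costs [10]. On nonsmooth costs a term $\theta\sqrt k$ appears, which does not shrink with $N$ [3]. As a result, the subgradient method on (2) needs order $N^2$ iterations to guarantee the optimal out-of-sample error $N^{-1/2}$ [1].

PH has no such term. Theorem 1 shows that deleting a scenario moves the iterate by at most a constant times the running sum of that scenario's multipliers, divided by $\rho N$. Here $\rho$ is the penalty. For Lipschitz costs on a bounded set, order $\sqrt N$ iterations therefore suffice, with no smoothing or added regularization.

### 1.4 Overfitting in sample average approximation

The classical sample-size bounds for (2) grow with the dimension [18]. Shalev-Shwartz et al. [17] and Feldman [9] showed that SAA solutions can indeed fail in high dimension. On the other hand, quadratic regularization gives an $\eta$-optimal solution of (2) with expected out-of-sample error $O(\eta+1/(N\eta))$ [17].

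The closest lower bound we know is due to Burla and Livni [7]. In dimension linear in $N$, they show that all approximate solutions can have constant error at a tolerance of order $N^{-3/2}$. Their bound for gradient descent becomes constant when $\theta k$ reaches order $N^{3/2}$, which leaves a gap to the upper bound $\theta k/N$.

Theorem 3 closes this gap when the dimension may be of order $N^3\log N$. The critical tolerance is $1/N$, and the whole curve $1/(N\eta)$ is attained. Together with the stability bound, it gives the exact order of the worst-case error of PH (Theorem 4).

## 2. Progressive Hedging with a Fixed or Growing Sample

The following assumption holds throughout.

**Assumption 1.** The set $X$ is closed and convex. The function $h$ is a convex normal integrand with values in $(-\infty,+\infty]$. The set $X(\omega)=\{x\in X:h(x,\omega)<\infty\}$ is nonempty for every $\omega$.

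The method has three ingredients.

- **Sampling.** Fix deterministic sizes $2\le N_1\le N_2\le\cdots$. Scenario $s$ enters at iteration $t_s=\min\{k:N_k\ge s\}$, and $\lambda_j^s=0$ for $j<t_s$. Classic PH is the case $N_k\equiv N$.
- **Updates.** The primal and dual updates are those of [15], with a fixed penalty.
- **Output.** After $k$ iterations, $W_k=N_1+\dots+N_k$ subproblems have been solved. We report the average of their solutions.

**Algorithm 1.** Choose $\bar x_0\in X$ and $\rho>0$. For $k=1,2,\dots$, compute

$$\begin{aligned}
x_k^s&=\operatorname*{argmin}_{x\in X}\ h(x,\omega^s)+\langle\lambda_{k-1}^s,x\rangle+\tfrac\rho2\|x-\bar x_{k-1}\|^2, && s\le N_k,\\
\bar x_k&=\frac1{N_k}\sum_{s\le N_k}x_k^s,\qquad \lambda_k^s=\lambda_{k-1}^s+\rho(x_k^s-\bar x_k), && s\le N_k,\\
\hat x_k&=\frac1{W_k}\sum_{j=1}^kN_j\bar x_j .
\end{aligned}$$

By induction, $\sum_s\lambda_k^s=0$. Let $H_s$ be $h(\cdot,\omega^s)$ plus the indicator function of $X$. The dual update and the optimality condition of the subproblem give, for $k\ge t_s$,

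$$x_k^s=\bar x_k+\frac{\lambda_k^s-\lambda_{k-1}^s}{\rho},\qquad \rho(\bar x_{k-1}-\bar x_k)-\lambda_k^s\in\partial H_s(x_k^s).\tag{3}$$

## 3. Convergence Properties

### 3.1 Influence of a Single Scenario

**Lemma 1.** For any vectors $a,a',u,u'$,

$$2\langle a'-a-u,\ a+u-u'\rangle\le\|a'\|^2+\|u'\|^2-\|a\|^2-\|u\|^2-2\langle a,u\rangle .$$

*Proof.* The right side minus the left side equals $\|a-a'+u-u'\|^2$. ∎

In the classical convergence proof, this inequality is summed over all scenarios and the terms $\langle a,u\rangle$ cancel. We sum over all scenarios but one. The omitted scenario then appears only through the failure of the remaining multipliers to sum to zero.

**Definition 1.** Let $\bar x_k^{-s}$ be the iterate of Algorithm 1 when scenario $s$ is deleted. That run uses $N_j-1$ scenarios at each iteration $j\ge t_s$, and it is independent of $\omega^s$.

**Theorem 1.** Under Assumption 1, for every sample and all $s$ and $k$,

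$$\|\bar x_k-\bar x_k^{-s}\|\le\frac2\rho\sum_{j=1}^k\frac{\|\lambda_j^s\|}{N_j-1}.$$

*Proof.* The two runs coincide before iteration $t_s$. Put $a_j=\bar x_j-\bar x_j^{-s}$. For $i\ne s$, let $\rho u_j^i$ be the multiplier of scenario $i$ in the full run minus its multiplier in the other run. Define $V_{t_s-1}=0$ and

$$V_j=\|a_j\|^2+\frac1{N_j-1}\sum_{i\le N_j,\ i\ne s}\|u_j^i\|^2,\qquad j\ge t_s.$$

Both runs satisfy (3) for each $i\le N_j$ with $i\neq s$. Monotonicity of $\partial H_i$ gives

$$\langle a_{j-1}-a_j-u_j^i,\ a_j+u_j^i-u_{j-1}^i\rangle\ge0 .$$

Apply Lemma 1 and average over these $i$. New scenarios have $u_{j-1}^i=0$ and the sample sizes do not decrease, so the average of $\|a_{j-1}\|^2+\|u_{j-1}^i\|^2$ is at most $V_{j-1}$. The multipliers of each run sum to zero, so $\sum_{i\ne s}u_j^i=-\lambda_j^s/\rho$. Hence

$$V_j\le V_{j-1}+\frac{2\langle a_j,\lambda_j^s\rangle}{\rho(N_j-1)}\le V_{j-1}+2b_j\sqrt{V_j},\qquad b_j=\frac{\|\lambda_j^s\|}{\rho(N_j-1)}.$$

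If $V_j>V_{j-1}$, then $\sqrt{V_j}-\sqrt{V_{j-1}}\le(V_j-V_{j-1})/\sqrt{V_j}\le2b_j$. Otherwise the difference of square roots is nonpositive. Sum over $j$ and use $\|a_k\|\le\sqrt{V_k}$. ∎

**Remark.** Suppose $X=\mathbb R^n$ and the costs are $G$-Lipschitz. By (3), $\lambda_k^s$ is the difference between an average of subgradients and a subgradient, so $\|\lambda_k^s\|\le2G$. On a fixed sample, replacing one scenario therefore moves $\bar x_k$ by at most $8Gk/(\rho(N-1))$.

### 3.2 Multipliers and In-sample Error

We use one of the following two assumptions. The second is stronger.

**Assumption 2.** The set $X$ has diameter at most $D$. There are $x^*\in X$ and a measurable function $\lambda^*$ such that $h(x^*,\tilde\omega)$ is integrable, $\mathbb E\lambda^*(\tilde\omega)=0$, $\mathbb E\|\lambda^*(\tilde\omega)\|^2\le\sigma^2$, and $x^*$ minimizes $h(x,\omega)+\langle\lambda^*(\omega),x\rangle$ over $X$ for almost every $\omega$.

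**Assumption 3.** The set $X$ has diameter at most $D$. Each $h(\cdot,\omega)$ is finite and $G$-Lipschitz on $X$, and $h(x,\tilde\omega)$ is integrable for $x\in X$.

Under Assumption 2, $f$ may be infinite at points arbitrarily close to $x^*$. We therefore use an error measure that charges for infeasibility at a finite rate.

**Definition 2.** Under Assumption 2, for $x\in X$ and $L>0$, let

$$\begin{aligned}
\varphi(x,\omega)&=h(x,\omega)-h(x^*,\omega)+\langle\lambda^*(\omega),x-x^*\rangle\ \ge 0,\\
\varphi_L(x,\omega)&=\inf_{y\in X}\{\varphi(y,\omega)+L\|y-x\|\},\qquad F_L(x)=\mathbb E\,\varphi_L(x,\tilde\omega).
\end{aligned}$$

**Lemma 2.**

(a) Under Assumption 2, $\varphi_L(\cdot,\omega)$ is convex and $L$-Lipschitz, with $0\le\varphi_L\le\min\{\varphi,LD\}$ on $X$. Moreover, $F_L(x)\ge L\,\mathbb E\operatorname{dist}(x,X(\tilde\omega))$, and $F_L(x)\uparrow f(x)-f^*$ as $L\to\infty$.

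(b) Assumption 3 implies Assumption 2 with $\sigma=G$ and with $F_{3G}=f-f^*$ on $X$.

*Proof.* (a) We have $\mathbb E\varphi(x,\tilde\omega)=f(x)-f(x^*)\ge0$, so $x^*$ is optimal. The function $\varphi_L$ is the Lipschitz envelope of a nonnegative closed convex function. It is therefore convex and $L$-Lipschitz, and it increases to $\varphi$ [16, Example 9.11]. Monotone convergence gives the limit of $F_L$. The choices $y=x$ and $y=x^*$ give the upper bounds. The lower bound holds because $\varphi=\infty$ outside $X(\omega)$.

(b) Extend the costs to convex $G$-Lipschitz functions on $\mathbb R^n$, and let $x^*$ minimize $f$ on $X$. For finite convex integrands, subdifferentiation commutes with expectation [18]. So there is a measurable selection $g(\omega)\in\partial h(x^*,\omega)$ with $\langle\mathbb Eg,x-x^*\rangle\ge0$ on $X$. Then $\lambda^*=\mathbb Eg-g$ satisfies Assumption 2 with $\sigma=G$. Since $\|\lambda^*\|\le2G$, the function $\varphi(\cdot,\omega)$ is $3G$-Lipschitz on $X$ and equals $\varphi_{3G}$ there. ∎

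From now on we take $\sigma=G$ under Assumption 3, and we write

$$\Delta=D+\sigma/\rho .$$

In particular, $\sigma\le\rho\Delta$.

**Lemma 3.** Under Assumption 2, put $\lambda_s^*=\lambda^*(\omega^s)$. For any scenarios satisfying the minimization condition of that assumption,

$$\sum_{s\le N_k}\frac{\|\lambda_k^s-\lambda_s^*\|^2}{\rho^2}+\frac2\rho\sum_{j=1}^k\sum_{s\le N_j}\varphi(x_j^s,\omega^s)\le N_kD^2+\sum_{s\le N_k}\frac{\|\lambda_s^*\|^2}{\rho^2}+\frac{2D}\rho\sum_{j=1}^k\Big\|\sum_{s\le N_j}\lambda_s^*\Big\|.\tag{4}$$

*Proof.* Put $a_j=\bar x_j-x^*$ and $u_j^s=(\lambda_j^s-\lambda_s^*)/\rho$. By (3) and the subgradient inequality,

$$\varphi(x_j^s,\omega^s)\le\rho\,\langle a_{j-1}-a_j-u_j^s,\ a_j+u_j^s-u_{j-1}^s\rangle .$$

Apply Lemma 1, sum over $j=t_s,\dots,k$, and then sum over $s$. The squared norms telescope. The result follows from $\|a_j\|\le D$, $u_{t_s-1}^s=-\lambda_s^*/\rho$ and $\sum_{s\le N_j}u_j^s=-\sum_{s\le N_j}\lambda_s^*/\rho$. ∎

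The next lemma is the standard ergodic estimate (compare [11]) in the form we need.

**Lemma 4.** Under Assumption 3 with $N_k\equiv N$, for every sample and every $k\ge1$,

$$\Big(\frac1N\sum_s\|\lambda_k^s\|^2\Big)^{1/2}\le2\rho\Delta,\qquad f_N(\hat x_k)-\min_Xf_N\le\frac{5\rho\Delta^2}k .$$

*Proof.* Apply Lemma 2(b) to the empirical distribution. This gives a solution of (2), multipliers $\mu^s$ with sum zero and mean square at most $G^2$, and corresponding functions $\varphi^s\ge0$. For these data, the right side of (4) is at most $N\Delta^2$. The root mean square of the $\lambda_k^s$ is thus at most $\rho\Delta+G\le2\rho\Delta$.

By (3), the average of $x_1^s,\dots,x_k^s$ is $\hat x_k+\lambda_k^s/(\rho k)$. Each $\varphi^s$ is convex and $(G+\|\mu^s\|)$-Lipschitz on $X$. Jensen's inequality, (4) and the Cauchy–Schwarz inequality give

$$k\Big(f_N(\hat x_k)-\min_Xf_N\Big)=\frac kN\sum_s\varphi^s(\hat x_k)\le\frac{\rho\Delta^2}2+\frac1N\sum_s(G+\|\mu^s\|)\frac{\|\lambda_k^s\|}\rho\le\frac{\rho\Delta^2}2+4G\Delta .$$

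This is at most $5\rho\Delta^2$. ∎

### 3.3 Out-of-sample Convergence Rate

**Theorem 2.** Suppose that one of the following holds:

(i) Assumption 2, and $N_j\ge j^2$ for all $j\le k$;

(ii) Assumption 3, and $N_j\equiv N$.

Then, for every $\rho>0$ and $L>0$,

$$\mathbb EF_L(\hat x_k)\le\Big(\frac{\rho\Delta^2}2+16L\Delta\Big)\frac{N_k+k^2}{W_k}.$$

In particular, in case (ii),

$$\mathbb Ef(\hat x_k)-f^*\le49\,\rho\Delta^2\Big(\frac1k+\frac kN\Big).\tag{5}$$

*Proof.* The vectors $\lambda_s^*$ are independent and centered. The expectation of the right side of (4) is therefore at most

$$N_k\Big(D^2+\frac{\sigma^2}{\rho^2}\Big)+\frac{2D\sigma}\rho\,k\sqrt{N_k}.\tag{6}$$

This is at most $(N_k+k^2)\Delta^2$, so

$$\mathbb E\sum_{j\le k}\sum_{s\le N_j}\varphi(x_j^s,\omega^s)\le\frac{\rho\Delta^2}2(N_k+k^2).\tag{7}$$

We also have

$$\mathbb E\sum_{s\le N_j}\|\lambda_j^s\|\le2\rho\Delta N_j,\qquad j\le k.\tag{8}$$

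In case (ii), this follows from Lemma 4. In case (i), expression (6) with $j$ in place of $k$ is at most $N_j\Delta^2$. Then (4) bounds the left side of (8) by $N_j(\rho\Delta+\sigma)$.

Since $N_i/(N_i-1)\le2$, Theorem 1 and (8) give

$$\sum_{s\le N_j}\mathbb E\|\bar x_j-\bar x_j^{-s}\|\le8\Delta j,\qquad j\le k.\tag{9}$$

Now fix $s\le N_k$, and let $n_s=k-t_s+1$ be the number of iterations in which it is present. Let $y_s$ and $y_s^-$ be the averages of $\bar x_j$ and $\bar x_j^{-s}$ over $j=t_s,\dots,k$. By (3), the average of $x_j^s$ over the same range is $y_s+\lambda_k^s/(\rho n_s)$. Lemma 2(a) then gives

$$n_s\,\varphi_L(y_s,\omega^s)\le\sum_{j=t_s}^k\varphi(x_j^s,\omega^s)+\frac L\rho\|\lambda_k^s\|.\tag{10}$$

The point $y_s^-$ is independent of $\omega^s$, so $\mathbb EF_L(y_s^-)=\mathbb E\varphi_L(y_s^-,\omega^s)$. Both functions are $L$-Lipschitz, and hence

$$n_s\,\mathbb EF_L(y_s)\le n_s\,\mathbb E\varphi_L(y_s,\omega^s)+2L\sum_{j=t_s}^k\mathbb E\|\bar x_j-\bar x_j^{-s}\|.\tag{11}$$

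Finally, $\sum_sn_s=W_k$ and $\sum_sn_sy_s=W_k\hat x_k$. Sum (11) over $s$, and use the convexity of $F_L$ together with (7)–(10):

$$W_k\,\mathbb EF_L(\hat x_k)\le\frac{\rho\Delta^2}2(N_k+k^2)+2L\Delta N_k+8L\Delta k(k+1).$$

This proves the first claim. For (5), take $L=3G$ and use $G\le\rho\Delta$. ∎

**Corollary 1.** Let Assumption 2 hold, let $\rho>0$, and take $N_k=2k^2$. Almost surely, every cluster point of $(\hat x_k)$ solves (1). For a new independent scenario $\tilde\omega$,

$$\mathbb EF_L(\hat x_k)\le\frac{3\rho\Delta^2+72L\Delta}k,\qquad\mathbb E\operatorname{dist}(\hat x_k,X(\tilde\omega))\le\frac{72\Delta}k .$$

Under Assumption 3, also $\mathbb Ef(\hat x_k)-f^*\le219\rho\Delta^2/k$, which is of order $N_k^{-1/2}$.

*Proof.* Since $W_k\ge2k^3/3$, we have $(N_k+k^2)/W_k\le9/(2k)$. Theorem 2 gives the first bound. Dividing it by $L$ and letting $L\to\infty$ gives the second. Taking $L=3G$ gives the last.

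For each integer $L$, the series $\sum_i\mathbb EF_L(\hat x_{i^2})$ converges, so $F_L(\hat x_{i^2})\to0$ almost surely. For $i^2\le k<(i+1)^2$,

$$\|\hat x_k-\hat x_{i^2}\|\le D\,(1-W_{i^2}/W_k)\to0 .$$

Thus, almost surely, every cluster point $x$ satisfies $F_L(x)=0$ for all integers $L$. By Lemma 2(a), $f(x)=f^*$. ∎

Theorem 1 also supplies a computable correction to the in-sample duality gap. It applies to the last iterate and uses no additional scenarios.

**Corollary 2.** Let Assumption 3 hold with $N_k\equiv N$, and define the dual value $\Lambda_k=\frac1N\sum_s\min_{x\in X}\{h(x,\omega^s)+\langle\lambda_k^s,x\rangle\}$. For every deterministic $k$,

$$\mathbb Ef(\bar x_k)-f^*\le\mathbb E\Big[f_N(\bar x_k)-\Lambda_k+\frac{4G}{\rho N(N-1)}\sum_{j=1}^k\sum_{s=1}^N\|\lambda_j^s\|\Big].$$

*Proof.* The multipliers sum to zero, so $\Lambda_k\le f_N(x^*)$ and $\mathbb E\Lambda_k\le f^*$. As in (11), $\mathbb Ef(\bar x_k)\le\mathbb Eh(\bar x_k,\omega^s)+2G\,\mathbb E\|\bar x_k-\bar x_k^{-s}\|$. Average over $s$ and apply Theorem 1. ∎

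### 3.4 A Lower Bound for All Approximate Solutions

We now show that the term $k/N$ in (5) comes from the accuracy with which (2) is solved, whatever the solver.

The construction has one variable for each small set $U$ of scenarios. Scenario $z$ asks that the variable of $U\cup\{z\}$ be a fixed multiple of the variable of $U$. Meeting the requests of the sample forces mass onto its subsets of all sizes up to $R$. An unseen scenario then has its requests violated by about $\sqrt{R/N}$. Subset-indexed variables of this kind are familiar from Sherali–Adams lifts [19] and learning graphs [4].

**Lemma 5.** Let $1\le R\le N/2$ be an integer, $m=50N^2$ and $Q=2\sqrt{NR}$. Let $A$ and $A'$ range over the $N$-element subsets of $[m]=\{1,\dots,m\}$, and let $z$ range over $[m]$. There exist a number $B\ge\sqrt{R/(3N)}$ and, in a finite-dimensional Euclidean space, vectors $p^A,e^A$ and affine functions $\ell_{A,z}$ such that:

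(a) $\|p^A\|\le1$, $\|e^A\|\le1/(7N)$, $\|\nabla\ell_{A,z}\|\le\sqrt2$ and $|\ell_{A,z}(0)|\le1/\sqrt N$;

(b) $\ell_{A,z}(p^{A'})=0$ whenever $z\in A'$;

(c) for every $A$ and $x$,

$$\frac1{m-N}\sum_{z\notin A}\ell_{A,z}(x)+\frac{BQ}N\sum_{z\in A}\ell_{A,z}(x)=B-\langle e^A,x\rangle .$$

*Proof.* The coordinates $x_U$ are indexed by the sets $U\subseteq[m]$ with $1\le|U|\le R$. The symbol $x_\emptyset$ denotes the constant $1$. Put

$$\alpha_0=1,\qquad\alpha_r=(4rR)^{-1/4}\quad(1\le r\le R),\qquad\gamma_r=\frac{\alpha_{r+1}}{\alpha_r}\sqrt{\frac{r+1}{N-r}}\quad(0\le r<R).$$

Since $\alpha_r$ decreases and $R\le N/2$, we have $\gamma_r\le1$. Define the affine residual map

$$\Psi_z(x)=\big(\gamma_{|U|}\,x_U-x_{U\cup\{z\}}\big)_{U\not\ni z,\ |U|<R}.$$

Each variable occurs in at most one entry, so $\Psi_z$ is $\sqrt2$-Lipschitz. Also $\|\Psi_z(0)\|=\gamma_0\le1/\sqrt N$.

Let $p_U^A=\alpha_{|U|}\binom N{|U|}^{-1/2}$ for $U\subseteq A$, and $p^A_U=0$ otherwise. Then $\|p^A\|^2=\sum_{r=1}^R(4rR)^{-1/2}\le1$. If $z\in A$, then $\Psi_z(p^A)=0$. Indeed, entries with $U\subseteq A$ vanish by the choice of $\gamma_r$, and in the other entries both terms are zero.

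We will choose each $\ell_{A,z}$ of the form $\langle w,\Psi_z(\cdot)\rangle$ with $\|w\|\le1$. This gives (b) and the bounds on $\ell_{A,z}$ in (a).

Fix $A$, and define

$$v_r(x)=\alpha_r^{-1}\binom Nr^{-1/2}\sum_{U\subseteq A,\ |U|=r}x_U\qquad(0\le r\le R),$$

$$q_{z,r}(x)=\binom{|A\setminus\{z\}|}r^{-1/2}\sum_{U\subseteq A\setminus\{z\},\ |U|=r}\big(\gamma_rx_U-x_{U\cup\{z\}}\big)\qquad(0\le r<R).$$

Note that $v_0=1$. For fixed $z$, the numbers $q_{z,r}(x)$ are inner products of $\Psi_z(x)$ with orthonormal vectors. Set

$$B^2=\sum_{r=0}^{R-1}\gamma_r^2\alpha_r^2,\qquad c_r=\frac{\gamma_r^2\alpha_r^2}{B^2}\quad(0\le r<R).$$

The $c_r$ sum to one, and

$$B^2\ge\frac1N\sum_{j=1}^Rj\alpha_j^2=\frac1{2N\sqrt R}\sum_{j=1}^R\sqrt j\ge\frac R{3N}.$$

*Scenarios outside $A$.* For $z\notin A$, let $\ell_{A,z}=B^{-1}\sum_r\gamma_r\alpha_rq_{z,r}$. The coefficient vector has norm one. Expanding,

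$$\ell_{A,z}(x)=B\sum_rc_rv_r(x)-\langle e^{A,z},x\rangle,\tag{12}$$

where $e^{A,z}$ is a unit vector supported on the sets $U\cup\{z\}$ with $U\subseteq A$. These supports are disjoint for distinct $z\notin A$. The average $e^A$ of these vectors therefore has norm $(m-N)^{-1/2}\le1/(7N)$.

*Scenarios in $A$.* Each $r$-element subset of $A$ omits $N-r$ elements of $A$. Each $(r+1)$-element subset can be written as $U\cup\{z\}$, with $z\notin U$, in $r+1$ ways. Using

$$\binom Nr\Big/\binom{N-1}r=\frac N{N-r},\qquad\binom N{r+1}\Big/\binom{N-1}r=\frac N{r+1},$$

we obtain

$$\frac1N\sum_{z\in A}q_{z,r}=\gamma_r\alpha_r\sqrt{\frac{N-r}N}\,v_r-\alpha_{r+1}\sqrt{\frac{r+1}N}\,v_{r+1}=\alpha_{r+1}\sqrt{\frac{r+1}N}\,(v_r-v_{r+1}).$$

Let $C_r=\sum_{r<i<R}c_i\in[0,1]$. For $z\in A$, define

$$\ell_{A,z}=\frac1Q\sum_{r=0}^{R-1}\frac{C_r}{\alpha_{r+1}}\sqrt{\frac N{r+1}}\ q_{z,r}.$$

The squared norm of the coefficient vector is at most $NQ^{-2}\sum_{j=1}^R2\sqrt{R/j}\le4NR/Q^2=1$. Summation by parts gives

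$$\frac QN\sum_{z\in A}\ell_{A,z}=\sum_rC_r(v_r-v_{r+1})=1-\sum_rc_rv_r.\tag{13}$$

Average (12) over $z\notin A$ and add $B$ times (13) to obtain (c). ∎

To reduce the dimension, we use the Johnson–Lindenstrauss lemma [12] in its inner-product form. For a finite set $\mathcal V$ of vectors and $\zeta\in(0,1)$, there is a linear map $\Pi$ into $\mathbb R^n$, with $n=O(\zeta^{-2}\log|\mathcal V|)$, such that

$$|\langle\Pi v,\Pi w\rangle-\langle v,w\rangle|\le\zeta\|v\|\|w\|\qquad\text{for all }v,w\in\mathcal V.\tag{14}$$

**Theorem 3.** Let $G,D>0$, $N\ge800$ and $0<\eta\le1/(1280\sqrt N)$. There is a program satisfying Assumption 3, with $X$ a ball of dimension $n=O(N^3\log N)$ and with piecewise linear costs, for which the following holds with probability at least $0.99$. For every $x\in X$,

$$f_N(x)-\min_Xf_N\le\eta\,GD\quad\Longrightarrow\quad f(x)-f^*\ge\frac{GD}{3000}\min\Big\{1,\frac1{N\eta}\Big\}.$$

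*Proof.* By scaling, we may take $G=2$ and $D=4$. Let

$$R=\Big\lfloor\min\Big\{\frac N2,\ \frac1{(64\eta)^2N}\Big\}\Big\rfloor .$$

Then $R\ge400$. In the notation of Lemma 5, $\eta GD=8\eta\le1/(4Q)$.

Let $\mathcal V$ consist of all the vectors $p^A$, $e^A$ and $\nabla\ell_{A,z}$. Choose $\Pi$ as in (14) with $\zeta=1/(8Q)$. Since $|\mathcal V|\le m^N(m+2)$, the dimension is $O(Q^2N\log N)=O(N^3\log N)$.

Let $X$ be the ball of radius $2$ about the origin of $\mathbb R^n$. Let the scenario $z$ be uniform on $[m]$, and set

$$h(x,z)=\max\Big\{0,\ \max_A\ell_{A,z}(\Pi^\top x)-2\zeta\Big\}.$$

The slopes have norm at most $\sqrt{2(1+\zeta)}\le2$. By Lemma 5(a), $f^*\le f(0)\le1/\sqrt N$. By Lemma 5(b) and (14), $\ell_{A,z}(\Pi^\top\Pi p^{A'})\le\sqrt2\,\zeta$ whenever $z\in A'$. Thus the point $\Pi p^{A'}\in X$ has zero cost in every scenario of $A'$.

With probability at least $1-N^2/(2m)=0.99$, the sampled scenarios are distinct. Suppose they are, and let $A$ be the set they form. Then $\min_Xf_N=0$. If $f_N(x)\le\eta GD$, then

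$$\frac1N\sum_{z\in A}\ell_{A,z}(\Pi^\top x)\le\frac1{4Q}+2\zeta=\frac1{2Q}.$$

Apply Lemma 5(c) at the point $\Pi^\top x$:

$$\frac1{m-N}\sum_{z\notin A}h(x,z)\ge\frac B2-\langle\Pi e^A,x\rangle-2\zeta\ge\frac B2-\frac1{3N}-\frac1{8\sqrt{NR}}\ge\frac B2-\frac1{2\sqrt N}.$$

Since $h\ge0$ and $(m-N)/m\ge0.98$, it follows that

$$f(x)-f^*\ge0.49B-\frac{1.5}{\sqrt N}\ge\frac{0.28\sqrt R-1.5}{\sqrt N}\ge0.2\sqrt{\frac RN},$$

where the last step uses $R\ge400$. Finally, $\sqrt{R/N}\ge0.99\min\{2^{-1/2},1/(64N\eta)\}$, and $0.198/64>8/3000$. ∎

**Remarks.** (a) The order is tight. Take $\rho=G/D$ and $k=\lceil20/\eta\rceil$. By Lemma 4 and (5), $\hat x_k$ always has in-sample error at most $\eta GD$, and its expected out-of-sample error is $O(GD\min\{1,1/(N\eta)\})$. A single run of PH therefore attains the best worst-case trade-off at every tolerance in the range of the theorem.

(b) The proof also works when $X$ is the convex hull of the origin and the points $\Pi p^A$. The example is then a two-stage linear program with complete recourse, although of exponential size.

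(c) Consider the projected subgradient method on (2), with $G=D=1$ and step $\theta\le k^{-1/2}$. The average of its $k$ iterates has in-sample error at most $1/(2\theta k)+\theta/2\le1/(\theta k)$. If $N\ge800$ and $\theta k\ge1280\sqrt N$, Theorem 3 gives a program on which its out-of-sample error is at least $\min\{1,\theta k/N\}/3000$ with probability $0.99$. This matches the term $\theta k/N$ in the upper bound of [3].

### 3.5 The Sharp Error Law

Fix $G$, $D$ and $\rho$. Let $\mathcal R(k,N)$ be the supremum of $\mathbb Ef(\hat x_k)-f^*$ for classic PH with $N$ scenarios. The supremum is over all dimensions, all programs satisfying Assumption 3 and all starting points in $X$.

**Theorem 4.** There are constants $c,C>0$, depending only on $\kappa=\rho D/G$, such that for all $k\ge1$ and $N\ge800$,

$$c\,GD\min\Big\{1,\frac1k+\frac kN\Big\}\le\mathcal R(k,N)\le C\,GD\min\Big\{1,\frac1k+\frac kN\Big\}.$$

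*Proof.* We have $\rho\Delta^2=GD(1+\kappa)^2/\kappa$. The upper bound follows from (5) and from $f-f^*\le GD$ on $X$.

For the lower bound, first take $X=[0,D]$, $\bar x_0=D$ and $h(x,\omega)=gx$, where $g=\min\{G,\rho D/(2k)\}$. The multipliers stay zero, and $\bar x_j=D-jg/\rho\ge D/2$ for $j\le k$. Hence

$$\mathcal R(k,N)\ge GD\min\{1/2,\ \kappa/(4k)\}.$$

Put $K=5(1+\kappa)^2/\kappa$. If $k\le1280K\sqrt N$, then $k/N\le(1280K)^2/k$, and this bound suffices.

Otherwise, apply Theorem 3 with $\eta=K/k$. By Lemma 4, $\hat x_k$ has in-sample error at most $\eta GD$. Therefore

$$\mathcal R(k,N)\ge0.99\,\frac{GD}{3000}\min\Big\{1,\frac k{KN}\Big\}.$$

In this range $1/k\le k/N$, which completes the proof. ∎

**Remark.** Let the iteration count $k$ depend on $N$. Classic PH is consistent uniformly over this class of programs if and only if $k\to\infty$ and $k/N\to0$. It attains the minimax order $GD/\sqrt N$ [14] if and only if $k$ is of order $\sqrt N$.

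## 4. Multi-stage Programs

Let $\xi=(\xi_1,\dots,\xi_T)$ be a sequence of random vectors with $\xi_1$ deterministic and arbitrary dependence between stages. Decisions lie in a fixed product $X=X_1\times\dots\times X_T$, and the cost $h(x,\xi)$ satisfies Assumptions 1 and 3. Let $v^*$ be the infimum of the expected cost over nonanticipative policies.

In a *sampled tree*, every node before stage $T$ has $N\ge2$ children, drawn independently from the conditional distribution given its history. The scenarios $s$ are the leaves. PH runs as in Algorithm 1, except that the average now depends on $s$. The stage-$t$ block of $\bar x_k^s$ is the average of the stage-$t$ blocks of the subproblem solutions over the leaves sharing the stage-$t$ node of $s$. Write $\hat x_k^s=k^{-1}\sum_{j\le k}\bar x_j^s$.

A realized path will usually not belong to the tree. We use the following randomized nonanticipative policy.

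- At stage $1$, draw a sampled tree $\mathcal T_1$.
- On observing $\xi_{t+1}$, form $\mathcal T_{t+1}$ from $\mathcal T_t$. Replace the subtree at the leftmost stage-$(t+1)$ node by a newly sampled subtree whose root carries $\xi_{t+1}$.
- At each stage $t$, run $k$ iterations of PH on $\mathcal T_t$, starting from the same $\bar x_0$ and zero multipliers. Let $y^t$ be $\hat x_k^s$ for the leftmost leaf. Implement its stage-$t$ block, denoted $x_t^\pi$.

**Theorem 5.** In this setting, with $\Delta=D+G/\rho$,

$$\mathbb Eh(x^\pi,\xi)-v^*\le\rho\Delta^2\Big(\frac5k+\frac{16(T-1)k}N\Big).$$

*Proof.* We first extend Lemma 4 to a fixed tree. Let $P$ be the nodewise averaging operator, which is an orthogonal projection. At an optimal tree solution $(x^{*s})_s$, there are subgradients $g^s$ of norm at most $G$ such that $\langle Pg,y-x^*\rangle\ge0$ for every feasible nonanticipative $y$. Since $X$ is a product, $y$ can be varied one node at a time. It follows that $x^{*s}$ minimizes $h(x,\xi^s)+\langle\mu^s,x\rangle$ over $X$, where $\mu=Pg-g$. We have $P\mu=0$, and $\mu$ has mean square at most $G^2$.

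Relation (3) holds with $\bar x_k^s$ in place of $\bar x_k$. Since $P\lambda_j=0$, the cross terms $\sum_s\langle\bar x_j^s-x^{*s},\lambda_j^s-\mu^s\rangle$ in the proof of Lemma 3 vanish. The proof of Lemma 4 now applies unchanged. The multipliers have root mean square at most $2\rho\Delta$, and $(\hat x_k^s)_s$ has in-sample error at most $5\rho\Delta^2/k$.

Each $\mathcal T_{t+1}$ arises by replacing a subtree with a conditionally independent copy, so every $\mathcal T_t$ has the distribution of a sampled tree. The leftmost path of $\mathcal T_T$ is $\xi$. The expected optimal value of a sampled tree is at most $v^*$, because every policy induces a feasible tree solution with the same expected cost. By symmetry among the leaves,

$$\mathbb Eh(y^T,\xi)\le v^*+\frac{5\rho\Delta^2}k,\qquad\mathbb E\|\lambda_j^s\|\le2\rho\Delta\quad\text{for each leaf of each }\mathcal T_t.\tag{15}$$

Next compare the runs on $\mathcal T_t$ and $\mathcal T_{t+1}$. Let $S$ be the set of leaves of the replaced subtree. Let $a_j^s$ and $\rho u_j^s$ be the differences of the averages $\bar x_j^s$ and of the multipliers. Let $d_j$ consist of the first $t$ blocks of $a_j^s$ for $s\in S$. These blocks are common to $S$ and to the $(N-1)|S|$ leaves of the sibling subtrees. Hence

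$$V_j:=\frac1{(N-1)|S|}\sum_{s\notin S}\big(\|a_j^s\|^2+\|u_j^s\|^2\big)\ge\|d_j\|^2,\qquad V_0=0 .$$

The sum of $\langle a_j^s,u_j^s\rangle$ over all leaves is zero. Within $S$, the blocks after stage $t$ also contribute zero, since their nodes lie inside the replaced subtree. Therefore

$$\Big|\sum_{s\notin S}\langle a_j^s,u_j^s\rangle\Big|\le\|d_j\|\sum_{s\in S}\|u_j^s\| .$$

Outside $S$, the two runs have the same costs. Monotonicity and Lemma 1 give

$$V_j\le V_{j-1}+2b_j\sqrt{V_j},\qquad b_j=\frac1{(N-1)|S|}\sum_{s\in S}\|u_j^s\| .$$

As in Theorem 1, $\|d_j\|\le2\sum_{i\le j}b_i$. By (15), $\mathbb Eb_i\le4\Delta/(N-1)$. Thus $\mathbb E\|d_j\|\le16k\Delta/N$ for $j\le k$.

Let $[y]_t$ denote $y$ with its blocks after stage $t$ set to zero. Averaging over $j$ gives $\mathbb E\|[y^t-y^{t+1}]_t\|\le16k\Delta/N$. Checking each block shows that

$$x^\pi-y^T=\sum_{t=1}^{T-1}[y^t-y^{t+1}]_t .$$

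The theorem follows from (15), Lipschitz continuity and $G\le\rho\Delta$. ∎

**Remark.** With $\rho=G/D$, an expected error of $\varepsilon GD$ is reached with $k=O(1/\varepsilon)$ iterations and $N=O(T/\varepsilon^2)$ branches per node, in any dimension. The tree still has $N^{T-1}$ leaves. Lan and Zhou [13] obtained dimension-free bounds, also exponential in $T$, with a nested stochastic approximation method. Theorem 5 gives such a bound for PH on ordinary sampled trees.

## 5. Conclusion

We have analyzed PH as a method for the true stochastic program. The main findings are as follows.

1. For arbitrary closed convex scenario problems, the influence of a scenario on the iterates is bounded by its accumulated multipliers.
2. For Lipschitz costs on a bounded set and a fixed penalty, the worst-case expected error of the averaged iterate is of order $\min\{1,1/k+k/N\}$ for $N\ge800$. The upper bound extends to multi-stage programs with fixed stagewise feasible sets, with a factor $T-1$ in the second term.
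3. In dimension of order $N^3\log N$, solving the SAA to a tolerance $\eta$ well below $N^{-1/2}$ can force an error of order $\min\{1,1/(N\eta)\}$ on every solver. A small in-sample residual alone therefore cannot justify termination uniformly over dimensions.
4. With a bounded feasible set, a square-integrable optimal multiplier and $2k^2$ scenarios at iteration $k$, the averaged iterates converge almost surely to the solution set, for discrete and continuous distributions alike.

Our upper bounds are in expectation and use deterministic sample sizes and iteration counts. They do not cover the line-search update of [20]. They also do not make PH cheaper than stochastic approximation, since $\sqrt N$ iterations require $N^{3/2}$ subproblem solutions. The lower bounds use a dimension that grows with $N$, and we leave open the exact trade-off in dimensions between $N$ and $N^3\log N$.
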